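# "You Can Measure What You Can't See": The Exact Cost of Hiding Group Membership When Measuring Performance Disparities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auditing a federated model for performance disparities requires data from clients who want their demographic group kept secret. Existing mechanisms apply local differential privacy to the group and also to the performance value, which may betray it. With $K$ clients, their mean squared error is of order $1/(K\epsilon^2)$. We determine the cost of hiding the group itself, when its correlation with performance is unknown to the operator but known to the adversary. Let $\rho$ bound the leakage about each client's group, in the sense of concentrated privacy. For groups with shares $p_a$ and $p_b$, the optimal error has a sharp threshold at $\rho=(p_a^{-2}+p_b^{-2})\ln K/(2K)$. Below the threshold we find the exact error exponent, and above it the non-private rate $1/K$ is attainable. When $\rho$ vanishes more slowly than $\ln K/K$, we find the exact optimal variance of every smooth disparity metric: it is the variance of a least upper bound in the convex order. Both results are optimal among fully interactive protocols.

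## 1 Introduction

Models trained with cross-device federated learning can serve some demographic groups worse than others. To detect this, an operator needs to relate each client's experience of the model to that client's group, which the client has good reason to withhold.

Juarez and Korolova (2022) proposed to measure the gap between two groups under local differential privacy (LDP). Their mechanisms perturb the group because it is sensitive, and the performance value because it may be correlated with the group. The resulting mean squared error (MSE) is of order $1/(K\epsilon^2)$ for small $\epsilon$. Under LDP this order cannot be improved, even with interaction or relaxed privacy definitions (Duchi et al., 2018; Duchi and Rogers, 2019).

LDP asks for more than this motivation requires. If the correlation were known, a client could cancel it and send a report whose law is the same in every group. But the correlation is what the audit is meant to discover. Earlier work on protecting one attribute avoids this circle by assuming a known distribution, a public sample, or a bound on the correlation. Without such knowledge, the pure, non-interactive form of the requirement is essentially LDP again (Lopuhaä-Zwakenberg and Goseling, 2021).

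We assume no such knowledge, and we determine exactly what hiding the group costs. Our first main result is the optimal error exponent. If the leakage about each client's group is at most $\rho$, which plays the role of $\epsilon^2/2$, then

$$\ln\frac1{\mathrm{MSE}^*}=(1+o(1))\min\Big\{\frac{2K\rho}{p_a^{-2}+p_b^{-2}},\ \ln K\Big\}.$$

The error thus falls exponentially in $K\rho$ until it reaches the order of the sampling error.

Our second main result is the optimal constant once that order is reached. Each group $g$ has an explicit function $U_g\ge0$, determined by the disparity metric and the group's performance distribution. Without privacy, the optimal asymptotic variance is $\int\sum_g p_gU_g$. With vanishing leakage it is $\int\max_gU_g$. For two groups of equal size, hiding the group therefore costs at most a factor of two in clients, and sometimes nothing.

The guarantee we study is distributional: it assumes that the adversary does not already know the target's own performance value. The mechanism behind our first result also satisfies ordinary LDP at any prescribed constant level, which remains in force when that assumption fails.

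## 2 Background

**Differential Privacy.** A mechanism is $\epsilon$-LDP if changing its input changes the probability of any output by a factor of at most $e^\epsilon$. Following Bun and Steinke (2016), we call two laws $\Pi,\Pi'$ *$\rho$-close* if, in both orders,

$$\sum_T\Pi(T)^\lambda\,\Pi'(T)^{1-\lambda}\le e^{\lambda(\lambda-1)\rho}\qquad\text{for all }\lambda>1.\tag{1}$$

They show that laws within a factor $e^\epsilon$ of each other are $\epsilon^2/2$-close. They also show that $\rho$-close laws satisfy $\Pi(E)\le e^\epsilon\Pi'(E)+\delta$ for all events $E$ and all $\delta\in(0,1)$, with $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$.

**Convex Order.** For a centered, compactly supported law $\mu$ on $\mathbb R$ and $Y\sim\mu$, let

$$U_\mu(x):=\mathbb E|Y-x|-|x|=\begin{cases}2\,\mathbb E(Y-x)_+&x\ge0,\\ 2\,\mathbb E(x-Y)_+&x\le0.\end{cases}\tag{2}$$

Then $U_\mu\ge0$ and $\int U_\mu=\mathbb EY^2$. The relation $U_\mu\le U_\nu$ is the convex order. By the theorem of Strassen (1965), it holds exactly when some Markov kernel $\Gamma$ maps $\mu$ to $\nu$ with $\Gamma(\cdot\mid y)$ having mean $y$.

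Centered, finitely supported laws $\mu_1,\dots,\mu_d$ have a least upper bound in this order (see Kertz and Rösler, 2000). Indeed, $|x|+\max_gU_{\mu_g}(x)$ is convex, piecewise linear, and equal to $|x|$ for large $|x|$. Half its second derivative is a centered, finitely supported law $\nu$ with $U_\nu=\max_gU_{\mu_g}$. We call $\nu$ the *join* of the $\mu_g$.

## 3 Problem Statement

There are $d\ge2$ groups with known shares $p_g>0$. A *population* is a tuple $P=(P_g)$ of arbitrary laws on $[-1,1]$. The $K$ clients hold independent records $(g_k,v_k)$, where $g_k=g$ with probability $p_g$, and then $v_k\sim P_g$.

**Definition 1 (Performance gap).** Let $m_g$ be the mean of $P_g$. The gap between groups $a\ne b$ is $\Delta m:=|m_a-m_b|$.

A *protocol* runs for finitely many steps. At each step, a client selected by the transcript so far posts a message from a finite alphabet. The law of the message depends on that client's record and on the transcript. Public coins are allowed, and clients may speak many times. The estimate is a function of the final transcript $T$.

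In an *$R$-round protocol*, the clients are split in advance into batches of sizes $N_1,\dots,N_R$. Each client speaks once, and sees only the public coins and the messages of earlier batches.

**Definition 2 ($\rho$-hiding).** Let $\Pi^k_g$ be the law of $T$ given $g_k=g$. A protocol is *$\rho$-hiding* if $\Pi^k_g$ and $\Pi^k_h$ are $\rho$-close for every population $P$, every client $k$, and all groups $g,h$.

This is a Rényi form of Pufferfish privacy (Kifer and Machanavajjhala, 2014; Pierquin et al., 2024), with the groups as secrets. An $R$-round protocol with $\epsilon$-LDP reports is $\epsilon^2/2$-hiding.

**Adversary model.** All parties follow the protocol. The adversary sees every message and its sender, and knows the true population. Our mechanisms stay $\rho$-hiding if the adversary also learns the records of all clients other than the target.

Our question is: *what is the smallest error with which a $\rho$-hiding protocol can measure a disparity?*

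## 4 Measuring the Performance Gap

We use two mechanisms. The first starts from no knowledge of the population. The second uses the output of the first to reach the optimal variance.

**The $\mathcal M_{\mathrm F}$ mechanism.** A client reports the difference between its value and the current public estimate of its group's mean. The law of this report depends on the group only through the error of that estimate. As the error shrinks, the difference can be amplified with no extra leakage, which shrinks the error faster. This adapts the feedback code of Schalkwijk and Kailath (1966), with leakage in the role of transmission power.

> **Algorithm 1:** the feedback mechanism $\mathcal M_{\mathrm F}$.
>
> **Input:** a set $S$ of at least two audited groups, a budget $\rho$, a cap $\eta\in(0,1)$, and batch sizes $N_1,\dots,N_R$.
>
> **Output:** estimates $\hat m_g$ for $g\in S$.
>
> 1. Let $p=\min_{g\in S}p_g$. Let $\kappa$ be the sum of the two largest of the numbers $p_g^{-2}$, $g\in S$. Let $c=2(1-\eta)^2\rho/\kappa$.
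> 2. Set $J\leftarrow1$ and $\hat m\leftarrow0$. Repeat lines 3–6 for $r=1,\dots,R$.
> 3. Publish $\hat m$ and the gain $\beta=\min\{\sqrt{cJ},\ \eta p/2\}$.
> 4. Each client $(g,v)$ in batch $r$ sends $y\in\{-1,1\}^S$ with independent coordinates. If $g\in S$, coordinate $g$ has mean $\beta(v-\hat m_g)/p_g$. All other coordinates have mean $0$.
> 5. Set $J\leftarrow J+N_r\beta^2/(1+\eta)$.
> 6. Add $\frac{\beta}{(1+\eta)J}$ times the sum of the batch's reports to $\hat m$, and clip each coordinate to $[-1,1]$.

**Theorem 1.** *$\mathcal M_{\mathrm F}$ is $\rho$-hiding and $\ln\frac{1+\eta}{1-\eta}$-LDP. For all $a,b\in S$, the estimate $|\hat m_a-\hat m_b|$ has MSE at most $4/J$. The final value of $J$ is deterministic, and for every $r\le R$,*

$$J\ \ge\ \min\Big\{\prod_{s\le r}\Big(1+\frac{cN_s}{1+\eta}\Big),\ \ \frac{\eta^2p^2}{4(1+\eta)}\sum_{s\ge r}N_s\Big\}.\tag{3}$$

*With one client per round, all of this holds even if the $p_g$ given to the algorithm are only positive lower bounds on the true shares.*

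*Proof.* See Appendix A.2.

**The $\mathcal M_{\mathrm C}$ mechanism.** This mechanism handles general metrics. We allow vector values $v\in[-1,1]^\ell$ and measure $\Phi(m_1,\dots,m_d)$ for any twice continuously differentiable $\Phi:\mathbb R^{d\ell}\to\mathbb R$. Examples are the signed gap and the variance of the group means. Ratios and differences of true positive rates are also covered wherever their denominators are bounded away from zero.

Clients first round their values at random to a finite set. A small fraction of them run $\mathcal M_{\mathrm F}$ to produce estimates $\hat P_g$ of the rounded laws, with means $\hat m_g$. Let $\mu_g$ be the law under $\hat P_g$ of

$$\hat\psi_g(v):=\langle\nabla_g\Phi(\hat m),\,v-\hat m_g\rangle/p_g,$$

where $\nabla_g$ is the gradient in $m_g$. Let $\nu$ be the join of the $\mu_g$, and let $\Gamma_g$ be a mean-preserving kernel from $\mu_g$ to $\nu$. Each remaining client sends $z\sim\Gamma_g(\cdot\mid\hat\psi_g(v))$. The estimate is $\Phi(\hat m)$ plus the average report.

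Each group thus adds just enough centered noise to make the estimated laws of all the reports agree. Appendix A.4 gives the parameters.

## 5 Performance Evaluation

**MSE for a given privacy budget.** Let $\mathrm{MSE}^*(K,\rho)$ be the infimum, over all $\rho$-hiding protocols, of the worst-case MSE for $\Delta m$.

**Theorem 2 (Exact exponent and sharp threshold).** *Fix the shares and let $\kappa=p_a^{-2}+p_b^{-2}$. If $K\to\infty$ and $K\rho\to\infty$, then*

$$\ln\frac1{\mathrm{MSE}^*(K,\rho)}=(1+o(1))\min\Big\{\frac{2K\rho}\kappa,\ \ln K\Big\}.$$

*Moreover, let $\rho^*=\kappa\ln K/(2K)$ and fix $\xi\in(0,1)$. If $\rho\ge(1+\xi)\rho^*$, then $\mathrm{MSE}^*=\Theta(1/K)$. If $\rho\le(1-\xi)\rho^*$, then $\mathrm{MSE}^*\ge K^{-1+\xi-o(1)}$.*

*Proof.* See Appendix A.3.

The upper bounds are attained by $\mathcal M_{\mathrm F}$ with a small cap. They therefore remain valid if we also require LDP at any fixed level. Just above the threshold, the group is protected with $\epsilon=O(\sqrt{\ln K\ln(1/\delta)/K})$. Up to the factor $\sqrt{\ln K}$, this is the level obtained by shuffling LDP reports (Erlingsson et al., 2019). Our guarantee is of a narrower kind, but it needs no trusted shuffler.

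The difficulty in the lower bound is that leakage depends on the *difference* between the two groups' report laws, while information about the means comes from their *mixture*. A protocol could try to correlate its errors about $m_a$ and $m_b$ so that they cancel in the difference. We show that, summed over the whole protocol, this gains nothing to first order.

**The optimal variance.** Given $\Phi$ and $P$, let $\psi_g:=\langle\nabla_g\Phi(m),v-m_g\rangle/p_g$ with $v\sim P_g$. Let $U_g$ be the function (2) of its law. The classical efficient variance without privacy is

$$V_0(P)=\sum_gp_g\,\mathbb E\psi_g^2=\int_{\mathbb R}\sum_gp_gU_g(x)\,dx.$$

Hiding the group replaces the average by a maximum:

$$V^*(P):=\int_{\mathbb R}\max_gU_g(x)\,dx.$$

**Theorem 3 (Exact efficiency bound).** *Fix the shares and $\Phi$, and let $\rho=\rho_K\to0$.*

*(a) If $K\rho/\ln K\to\infty$, then $\mathcal M_{\mathrm C}$ is $\rho$-hiding for large $K$, and $K\cdot\mathrm{MSE}_P\le V^*(P)+o(1)$ uniformly in $P$.*

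*(b) Fix $P$, and let $t_K\to0$ with $Kt_K^2\to\infty$. Every sequence of $\rho$-hiding protocols satisfies*

$$\liminf_{K\to\infty}\ \sup_{P'}\ K\cdot\mathrm{MSE}_{P'}\ \ge\ V^*(P),$$

*where $P'$ ranges over populations with $\mathrm{TV}(P'_g,P_g)\le t_K$ for all $g$.*

*Proof.* See Appendices A.4 and A.5.

Taking $\Phi=m_a-m_b$, part (a) applies to $\Delta m$, and so does part (b) whenever $\Delta m\neq0$.

We have $V^*=V_0$ exactly when all the $\psi_g$ have the same law. For example, suppose there are two groups of equal size, whose performance distributions are translates of one symmetric law. Then the gap can be measured with vanishing leakage and no asymptotic loss of accuracy. For two equal groups and arbitrary distributions, $V^*\le2V_0$.

**Unbalanced groups.** Let $\sigma_g^2$ be the variance of $P_g$. For the gap, $V_0=\sigma_a^2/p_a+\sigma_b^2/p_b$, whereas

$$\max\{\sigma_a^2/p_a^2,\ \sigma_b^2/p_b^2\}\ \le\ V^*\ \le\ \sigma_a^2/p_a^2+\sigma_b^2/p_b^2.$$

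Juarez and Korolova observed that the error of their mechanisms grows quickly for small minorities. Theorem 3 shows that this part of the cost is unavoidable. The factor $1/\epsilon^2$ can be removed, but the extra factor $1/p_a$ cannot.

**Number of rounds.** Let $\mathrm{MSE}^*_R$ be the minimax error for $\Delta m$ over $\rho$-hiding $R$-round protocols, and let $p=\min\{p_a,p_b\}$.

**Theorem 4.** *There are universal constants $0<c_0<C_0$ such that, for $\rho\le1$ and $1\le R\le K/2$,*

$$c_0\Psi(C_0)\le\mathrm{MSE}^*_R\le C_0\Psi(c_0),\qquad\text{where }\ \Psi(t):=\frac1{1+Kp^2}+\Big(1+\frac{tKp^2\rho}R\Big)^{-R}.$$

*Proof.* See Appendix A.6.

One round gives the LDP rate. For fixed $R$ and $p$, the rate $1/K$ is attainable exactly when $\rho=\Omega(K^{-1+1/R})$. The gain also depends on using a concentrated guarantee: a pure one does not allow it.

**Proposition 5.** *If an $R$-round protocol satisfies $\Pi_g^k\le e^\epsilon\Pi_h^k$ for all $P,k,g,h$, then its worst-case MSE is at least $1/(4\pi^2+8Kp^2\sinh^2\epsilon)$, for any $R$.*

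*Proof.* See Appendix A.6.

**Precision relative to the number of clients.** Take two equal groups, $K=10^9$, $\eta=1/2$ and $\rho=1.7\cdot10^{-6}$. Use six batches of $10^8$ clients, followed by one of $4\cdot10^8$. Then (3) gives $J\ge4\cdot10^6$, so by Chebyshev's inequality the error is at most $0.01$ with probability $0.99$. The group is protected with $\epsilon=0.014$ at $\delta=10^{-12}$, and each report is $\ln3$-LDP.

For the same $K$ and accuracy, Table 1 of Juarez and Korolova lists an LDP budget of $0.21$. In this example the bound on inference about the group is fifteen times smaller, and the worst-case bound is about five times larger.

## 6 Related Work

Juarez and Korolova (2022) introduced the measurement problem, and Raab et al. (2025) developed further LDP estimators of group means. Steinberger (2023) established an efficiency theory for LDP, in which a first set of reports is used to tune the mechanism for the rest. $\mathcal M_{\mathrm C}$ has the same two-stage form, but its privacy as well as its accuracy depends on the first stage.

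Several local definitions protect one attribute from correlated data. Geumlek and Chaudhuri (2019) assume known conditional laws. Lopuhaä-Zwakenberg and Goseling (2021) require privacy over a confidence set built from a public sample. Their Proposition 4 shows that the pure requirement over all distributions nearly coincides with LDP, and our Proposition 5 is a quantitative form of that observation. Aliakbarpour et al. (2024) combine a per-attribute guarantee with a looser LDP guarantee, as $\mathcal M_{\mathrm F}$ does, and obtain gains when the dependence is known to be weak. We allow arbitrary, unknown dependence.

For a known distribution, releases that are exactly independent of a secret are studied by Rassouli and Gündüz (2017) and Strack and Yang (2024), and as fair predictors by Chzhen et al. (2020). The view of such a release as a coupling of the conditional laws, used in Appendix A.5, comes from this literature.

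Our lower bounds also use three known tools: the dependence balance argument of Hekstra and Willems (1989), the additivity of Fisher information over clients in interactive protocols (see Barnes et al., 2020), and the van Trees inequality (Gill and Levit, 1995). We know of no earlier counterpart to the threshold in Theorem 2 or the formula in Theorem 3.

## 7 Discussion and Conclusion

When the secret is the group, the tradeoff between privacy and the rate of error ends at a leakage of $\kappa\ln K/(2K)$. Beyond that point only a constant factor remains, and that factor is largest for small minorities.

The guarantee has limits. It relies on independent sampling and on honest execution of the feedback. It does not cover an adversary with side information about the target's own value, and it need not compose across audits that reuse a client. In those cases $\mathcal M_{\mathrm F}$ retains its LDP guarantee, while $\mathcal M_{\mathrm C}$ has none. We have not determined the optimal constant when $\rho$ is a fixed multiple of the threshold, or when $\rho$ does not vanish.

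## References

- M. Aliakbarpour, S. Chaudhuri, T. Courtade, A. Fallah, M. Jordan. Enhancing feature-specific data protection via Bayesian coordinate differential privacy. arXiv:2410.18404, 2024.
- L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
- J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*, 2019.
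- J. Geumlek, K. Chaudhuri. Profile-based privacy for locally private computations. *ISIT*, 2019.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- A. Hekstra, F. Willems. Dependence balance bounds for single-output two-way channels. *IEEE Trans. Inf. Theory*, 1989.
- M. Juarez, A. Korolova. "You can't fix what you can't measure": privately measuring demographic performance disparities in federated learning. arXiv:2206.12183, 2022.
- R. Kertz, U. Rösler. Complete lattices of probability measures with applications to martingale theory. *IMS Lecture Notes–Monograph Series* 35, 2000.
- D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM TODS*, 2014.
- M. Lopuhaä-Zwakenberg, J. Goseling. The privacy-utility tradeoff of robust local differential privacy. arXiv:2101.09139, 2021.
- C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Rényi Pufferfish privacy. *ICML*, 2024.
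- R. Raab, A. Bohr, K. Klede, B. Gmeiner, B. Eskofier. Estimating group means under local differential privacy. *PoPETs*, 2025(4).
- B. Rassouli, D. Gündüz. On perfect privacy. arXiv:1712.08500, 2017.
- J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.
- L. Steinberger. Efficiency in local differential privacy. arXiv:2301.10600, 2023.
- P. Strack, K. H. Yang. Privacy-preserving signals. *Econometrica*, 2024.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

## Appendix A. Proofs

### A.1 Preliminary facts

**Product structure.** Given all records, the probability of a partial transcript $H$ has the form $\prod_kf_k(H,g_k,v_k)$. So, for a fixed population, the records are independent given $H$, and a message changes only the posterior of its sender's record.

We write $w_g$ for the posterior probability that $g_k=g$, and we drop the index $k$ when it is clear. At the end of the protocol, $w_g/p_g=\Pi_g/\Pi$, where $\Pi=\sum_gp_g\Pi_g$.

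**One message per client.** In an $R$-round protocol, let $H$ be what client $k$ sees, and let $q_g$ be the law of its message $z$ given $H$ and $g_k=g$. Then $H$ is independent of $g_k$. Given $(H,z)$, so are the other records and the rest of the transcript. Hence

$$\sum_T\Pi_g^\lambda\Pi_h^{1-\lambda}=\mathbb E_H\sum_zq_g^\lambda q_h^{1-\lambda},\tag{4}$$

and the same holds with the other records appended to $T$.

**Lemma 6.** *If $e^{-W}q'\le q\le e^Wq'$ for two laws $q,q'$, then $\sum q^\lambda q'^{\,1-\lambda}\le\cosh\big(W\sqrt{\lambda(\lambda-1)}\big)$ for all $\lambda>1$.*

*Proof.* Under $q'$, the ratio $q/q'$ has mean 1 and lies in $[e^{-W},e^W]$. As in Bun and Steinke (2016), convexity shows that its $\lambda$-th moment is largest when it is supported on the endpoints. In that case the moment equals $\cosh((\lambda-\frac12)W)/\cosh(W/2)$.

The function $x\mapsto\ln\cosh\sqrt x$ is concave and vanishes at 0, so it is subadditive. The claim follows from $(\lambda-\frac12)^2=\frac14+\lambda(\lambda-1)$. ∎

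### A.2 Proof of Theorem 1

The means in line 4 are at most $2\beta/p\le\eta$ in absolute value. So every report has probability between $2^{-|S|}(1-\eta)$ and $2^{-|S|}(1+\eta)$, which gives the LDP claim.

The value $J$ only increases. If the gain equals its cap $\eta p/2$ in round $r$, it does so in all later rounds. Otherwise it equals $\sqrt{cJ}$ in rounds $1,\dots,r$. These two cases give (3).

**Error.** Let $u_g=m_g-\hat m_g$. We show by induction on the rounds that

$$\mathbb E\prod_{g\in S}\cosh(\tau_gu_g)\le\exp\Big(\frac{\|\tau\|^2}{2J}\Big)\qquad\text{for all }\tau\in\mathbb R^S.\tag{5}$$

This holds initially because $|u_g|\le1$.

Given the past, the $N$ reports of a round are independent with law $2^{-|S|}(1+\sum_g\bar y_gy_g)$, where $\bar y_g=\beta u_g$ and $|\bar y_g|\le\eta$. Since $|x-\tanh x|\le x^2/2$,

$$\mathbb E\,e^{\langle\tau,y-\bar y\rangle}=e^{-\langle\tau,\bar y\rangle}\Big(1+\sum_g\bar y_g\tanh\tau_g\Big)\prod_g\cosh\tau_g\le e^{(1+\eta)\|\tau\|^2/2}.$$

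Let $J'$ be the updated value of $J$, and let $\omega=\beta/((1+\eta)J')$. Then $1-\omega N\beta=J/J'$. Before clipping, the new error is therefore

$$u'=\frac J{J'}\,u-\omega\sum_{\text{reports}}(y-\bar y).$$

Write $\prod_g\cosh(\tau_gu'_g)$ as the average of $\exp(\sum_gs_g\tau_gu'_g)$ over signs $s$. The two displays above and the induction hypothesis bound its expectation by

$$\exp\Big(\frac{\|\tau\|^2}2\Big[\frac{J}{J'^2}+\omega^2N(1+\eta)\Big]\Big)=\exp\Big(\frac{\|\tau\|^2}{2J'}\Big).$$

Clipping does not increase any $|u'_g|$, so (5) follows. Letting $\tau\to0$ gives $\mathbb Eu_g^2\le1/J$, and so the gap has MSE at most $4/J$.

Suppose instead that the true shares are $p_g^*\ge p_g$ and that $N=1$. Then $\bar y_g=\beta u_gp_g^*/p_g$, which is still at most $\eta$ in absolute value. The coefficient of $u_g$ in $u'_g$ becomes $1-\omega\beta p_g^*/p_g$. This lies in $[0,J/J']$ because $\omega\beta\le\beta^2\le p$. So the same induction applies.

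**Hiding.** Fix $g\ne h$. Put $x_g=\beta u_g/p_g$ if $g\in S$. Otherwise put $x_g=0$ and append an independent uniform sign $y_g$ to the report. Do the same for $h$. Then $q_g(y)\propto1+x_gy_g$ and $q_h(y)\propto1+x_hy_h$.

All antipodal pairs $\{s,-s\}$ are equally likely under both laws. Within a pair, the log-likelihood ratio is at most $|s_gx_g-s_hx_h|/(1-\eta)$ in absolute value. Apply Lemma 6 within each pair and average over $s$. With $\tau=\sqrt{\lambda(\lambda-1)}/(1-\eta)$, this gives

$$\sum_yq_g^\lambda q_h^{1-\lambda}\le\cosh(\tau x_g)\cosh(\tau x_h).$$

By (5) and $\beta^2\le cJ$, the right side has expectation at most $\exp(\tau^2\beta^2\kappa/(2J))\le e^{\lambda(\lambda-1)\rho}$. Now apply (4). ∎

### A.3 Proof of Theorem 2

Estimating a Bernoulli mean has minimax MSE $\Omega(1/K)$ even without privacy. Also, $\mathrm{MSE}^*$ is non-increasing in $\rho$. It is therefore enough to treat $\rho\le\kappa\ln K/K$.

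**Upper bound.** Run $\mathcal M_{\mathrm F}$ with $S=\{a,b\}$ and one client per round. Take $r=\lceil(1-\eta)K\rceil$ in (3). Since $\rho\to0$,

$$\ln J\ge\min\Big\{(1-o(1))\frac{(1-\eta)^3}{1+\eta}\cdot\frac{2K\rho}\kappa,\ \ \ln\frac{\eta^3p^2K}8\Big\}.$$

As $\eta$ is arbitrary, this gives the exponent. If $\rho\ge(1+\xi)\rho^*$, a small fixed $\eta$ gives $J=\Omega(K)$.

**Lower bound.** Consider $\rho$-hiding protocols with worst-case MSE $M$, and let $L=\frac12\ln(1/M)$. We must show that $\kappa L\le(1+o(1))K\rho$. Since $K\rho\to\infty$, we may assume that $L\to\infty$.

Fix a small $\eta>0$. Constants in $O(\cdot)$ depend only on the shares, and $K$ is large in terms of $\eta$. Let the values lie in $\{-1,1\}$. Give groups $a$ and $b$ independent means $\theta_a$ and $\theta_b$, uniform on $[0,\eta]$ and $[-\eta,0]$. Give all other groups mean 0. Then $\Delta m=\theta_a-\theta_b$.

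By the product structure, the posterior law of any one record, given $\theta$ and a partial transcript, is within a factor $\frac{1+\eta}{1-\eta}\le e^{3\eta}$ of its value at $\theta=0$.

*Step 1: the posterior of the group barely moves.* Fix $\theta$, a client, and any $\rho$-hiding protocol. Markov's inequality and (1) with $\lambda=\rho^{-1/2}$ give

$$\Pi_g[\Pi_g>e^\eta\Pi_h]\le e^{(\lambda-1)(\lambda\rho-\eta)}\le e^{2-\eta/\sqrt\rho}.$$

Let $\mathcal B$ be the set of transcripts on which $\max_g\Pi_g>e^\eta\min_g\Pi_g$. Then

$$\sum_{T\in\mathcal B}\max_g\Pi_g(T)\le d^2e^{2-\eta/\sqrt\rho}=o(1/K).\tag{6}$$

Outside $\mathcal B$ we have $\Pi\ge e^{-\eta}\Pi_h$, and everywhere we have $\Pi\ge\min_gp_g\cdot\max_g\Pi_g$. Using (1) with $\lambda=2$, we get for all $g,h$

$$\mathbb E\Big(\frac{w_g}{p_g}-\frac{w_h}{p_h}\Big)^2=\sum_T\frac{(\Pi_g-\Pi_h)^2}\Pi\le e^\eta(e^{2\rho}-1)+o(1/K)\le(2+O(\eta))\rho.\tag{7}$$

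Averaging over $h$ with weights $p_h$ and using convexity gives $\mathbb E(w_g-p_g)^2=O(\rho)$.

*Step 2: halting.* Halt the protocol as soon as some client has $|\ln(w_g/p_g)|>4\eta$ for some $g$, where $w_g$ is computed at $\theta=0$. From now on $T$ is the transcript of this modified protocol. It is a function of the original transcript, so it is $\rho$-hiding and Step 1 applies to it.

Under the true $\theta$, halting puts $T$ in that client's set $\mathcal B$. By (6) and a union bound, halting has probability $o(1)$. Before every step that is executed, $w_g=(1+O(\eta))p_g$ for all clients and all $\theta$.

*Step 3: leakage as a squared norm.* Consider an executed step with history $H$. Let $q_g(z)$ be the law of the next message given $\theta$, $H$, and that the speaker is in group $g$. By the product structure, $q_a$ depends on $\theta$ only through $\theta_a$, and $q_b$ only through $\theta_b$. The other $q_g$ do not depend on $\theta$.

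The message has law $q=\sum_gw_gq_g$. With $\bar q=\mathbb E[q\mid H]$, we have $q=(1+O(\eta))\bar q$. For functions $X(\theta,H,z)$, define the Hilbert norm

$$\|X\|^2:=\mathbb E\sum_{\text{steps}}\ \sum_{z:\,\bar q(z)>0}\frac{X(\theta,H,z)^2}{\bar q(z)}.$$

Let $\mathsf E$, $\mathsf E_a$ and $\mathsf E_b$ average over $\theta$ given $H$, $(H,\theta_a)$ and $(H,\theta_b)$ respectively, treating $z$ as a free variable. They are orthogonal projections, because $\bar q$ does not depend on $\theta$.

By Bayes' rule, the step changes the speaker's $w_g$ by $\delta w_g=w_g(q_g-q)/q$. For fixed $\theta$, each client's $w_g$ is a martingale, so its increments are orthogonal. Summing Step 1 over the clients gives

$$\mathbb E\sum_{\text{steps}}(\delta w_g)^2=O(K\rho),\qquad\mathbb E\sum_{\text{steps}}\Big(\frac{\delta w_a}{p_a}-\frac{\delta w_b}{p_b}\Big)^2\le(2+O(\eta))K\rho.$$

Replacing the denominators $p_g$ by $w_g$ changes the square root of the second expression by $O(\eta\sqrt{K\rho})$. Since $\delta w_g/w_g=(q_g-q)/q$, we obtain

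$$\|q_g-q\|^2=O(K\rho),\qquad\|q_a-q_b\|^2\le(2+O(\eta))K\rho.\tag{8}$$

Also, $q-\sum_gp_gq_g=\sum_g(w_g-p_g)(q_g-q)$, so

$$\Big\|q-\sum_gp_gq_g\Big\|=O(\eta\sqrt{K\rho}).\tag{9}$$

*Step 4: dependence balance.* Consider the mutual informations $I_a=I(\theta_a;T\mid\theta_b)$, $I_b=I(\theta_b;T\mid\theta_a)$ and $I=I(\theta;T)$. Since $\theta_a$ and $\theta_b$ are independent, $I\le I_a+I_b$.

For laws $q,q'$ within a factor $1+O(\eta)$ of $\bar q$, Taylor's formula gives $\mathrm{KL}(q\|q')=(\frac12+O(\eta))\sum(q-q')^2/\bar q$. By the chain rule,

$$2I_a=(1+O(\eta))\|q-\mathsf E_bq\|^2,\qquad 2I=(1+O(\eta))\|q-\mathsf Eq\|^2,$$

and symmetrically for $I_b$.

Put $F=q_a-\mathsf Eq_a$ and $G=q_b-\mathsf Eq_b$. By (8), $\|F-G\|^2\le(2+O(\eta))K\rho$. By (9), up to errors of norm $O(\eta\sqrt{K\rho})$,

$$q-\mathsf Eq=p_aF+p_bG,\qquad q-\mathsf E_bq=p_a(F-\mathsf E_bF).$$

Since $\mathsf E_bG=G$, we have $\|F-\mathsf E_bF\|\le\min\{\|F\|,\|F-G\|\}$. So $I_a=O(K\rho)$, and the same holds for $I_b$ and hence for $I$. Thus both $p_aF+p_bG$ and $F-G$ have squared norm $O(K\rho)$, and so do $F$ and $G$.

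Write $\lesssim$ for inequality up to an additive $O(\eta K\rho)$. We have shown that

$$2I_a\lesssim p_a^2\|F\|^2,\qquad2I_b\lesssim p_b^2\|G\|^2,\qquad\|p_aF+p_bG\|^2\lesssim2I\le2I_a+2I_b.$$

Expanding the last square and using the first two inequalities gives $\langle F,G\rangle\lesssim0$. Therefore

$$\frac{2I_a}{p_a^2}+\frac{2I_b}{p_b^2}\lesssim\|F\|^2+\|G\|^2\lesssim\|F-G\|^2\lesssim2K\rho.\tag{10}$$

*Step 5: accuracy requires information.* Consider the event that the protocol is not halted and its estimate is within $L\sqrt M$ of $\theta_a-\theta_b$. By Step 2 and Markov's inequality, it has probability $1-o(1)$. If $\theta_a$ is replaced by an independent copy, it has probability at most $2L\sqrt M/\eta$. By data processing,

$$I_a=I(\theta_a;T,\theta_b)\ge(1-o(1))\ln\frac\eta{2L\sqrt M}-\ln2=(1-o(1))L.$$

The same bound holds for $I_b$. Then (10) gives $(1-o(1))\kappa L\le(1+O(\eta))K\rho$. Since $\eta$ is arbitrary, the exponent follows, and with it the claim below the threshold. ∎

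### A.4 Proof of Theorem 3(a)

Fix $\gamma\in(0,\frac12)$. All constants are uniform in $P$, and we mark dependence on $\gamma$ by a subscript.

*Continuity of $V^\ast$.* For populations on $[-2,2]^\ell$, the $\psi_g$ are uniformly bounded, so all the $U_g$ vanish outside a fixed interval. Under any coupling of two populations, $|U_g-U'_g|\le\mathbb E|\psi_g-\psi'_g|$. Since $\nabla\Phi$ is Lipschitz on compact sets, $V^*$ is Lipschitz in the Wasserstein-1 distances between the group laws.

*Rounding.* Take a symmetric product grid in $[-1,1]^\ell$ that contains the corners, has mesh at most $\gamma$, and has $n$ points. Each client rounds each coordinate without bias to a neighboring grid value. With probability $\gamma$ it replaces the result by a uniform grid point. It then divides by $1-\gamma$.

The outcome $\tilde v$ satisfies $\mathbb E[\tilde v\mid v]=v$ and $\mathbb E\|\tilde v-v\|=O(\gamma)$. Its law $\tilde P_g$ gives mass at least $\gamma/n$ to each of its $n$ possible values.

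*Pilot.* For each possible value $x$, run $\mathcal M_{\mathrm F}$ on $\lfloor\gamma K/n\rfloor$ fresh clients with the value $\mathbf 1\{\tilde v=x\}$. Audit all groups, with $\eta=\frac12$ and one client per round. These clients are $\rho$-hidden by Theorem 1. Since $K\rho/\ln K\to\infty$, taking $r$ to be the middle round in (3) gives $J=\Omega_\gamma(K)$.

Let $u_{g,x}$ be the $dn$ estimation errors. Let $\hat P_g$ be the Euclidean projection of group $g$'s estimates onto the probability vectors with entries at least $\gamma/n$. This convex set contains $\tilde P_g$, so

$$W:=\max_{g,x}\Big|\ln\frac{\tilde P_g(x)}{\hat P_g(x)}\Big|\le\frac{n^{3/2}}\gamma\max_{g,x}|u_{g,x}|.$$

By (5), $\mathbb E\cosh(s\max|u_{g,x}|)\le1+dn(e^{s^2/(2J)}-1)\le e^{dns^2/(2J)}$. Hence

$$\mathbb E\cosh(sW)\le e^{C_\gamma s^2/K}\qquad\text{for all real }s.\tag{11}$$

In particular, $\mathbb EW^4=O_\gamma(K^{-2})$. Also $W\le\ln(n/\gamma)$ always.

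*Hiding.* A remaining client in group $g$ sends a report with law $q_g=\sum_x\tilde P_g(x)\Gamma_g(\cdot\mid\hat\psi_g(x))$. With $\hat P_g$ in place of $\tilde P_g$, this sum is $\nu$. So $e^{-W}\nu\le q_g\le e^W\nu$ for every $g$.

Apply Lemma 6 with $2W$, followed by (4) and (11). The client is hidden at level $4C_\gamma/K$, which is at most $\rho$ for large $K$.

*Error.* Given the pilot, the remaining reports are independent, and there are at least $(1-\gamma)K$ of them. Their mean is $\langle\nabla\Phi(\hat m),m-\hat m\rangle$. By Taylor's formula, the conditional bias of the estimate is $O(\|\hat m-m\|^2)=O(W^2)$.

The second moment of a report is at most

$$e^W\!\int z^2\,d\nu=e^WV^*(\hat P)\le e^W\big(V^*(P)+O(\gamma+W)\big).$$

Taking expectations gives $K\cdot\mathrm{MSE}_P\le V^*(P)+O(\gamma)+o_\gamma(1)$. Finally, let $\gamma\to0$ slowly enough with $K$. ∎

### A.5 Proof of Theorem 3(b)

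*Step 1: an inequality for all couplings.* Partition $\mathbb R$ into measurable sets $A_g$ such that $U_g=\max_hU_h$ on $A_g$. Define

$$\phi_g(x)=\int_0^x\mathbf 1_{A_g},\qquad\Lambda_g(x)=\int_0^x\phi_g,\qquad D=\sum_g\mathbb E[\psi_g\phi_g(\psi_g)].$$

Each $\Lambda_g$ is convex, and $\sum_g\Lambda_g(y)=y^2/2$. By (2), $2\,\mathbb E\Lambda_g(\psi_g)=\int_{A_g}U_g$. Hence $2\sum_g\mathbb E\Lambda_g(\psi_g)=V^*$.

For any reals $x_1,\dots,x_d$, put $y=\sum_g\phi_g(x_g)$. Summing the tangent inequalities $\Lambda_g(y)\ge\Lambda_g(x_g)+\phi_g(x_g)(y-x_g)$ gives

$$y^2\le2\sum_gx_g\phi_g(x_g)-2\sum_g\Lambda_g(x_g).$$

Define the bounded, centered functions $h_g(v)=\big(\phi_g(\psi_g(v))-\mathbb E\phi_g(\psi_g)\big)/p_g$. Take $x_g=\psi_g(Y_g)$ and bound a variance by a second moment. For every coupling $(Y_1,\dots,Y_d)$ of $P_1,\dots,P_d$, we get

$$\mathbb E\Big(\sum_gp_gh_g(Y_g)\Big)^2\le2D-V^*.\tag{12}$$

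*Step 2: Fisher information.* For small $|t|$, let $dP^t_g=(1+th_g)\,dP_g$. Along this path, $\Phi$ has derivative $\sum_gp_g\mathbb E[\psi_gh_g]+O(|t|)=D+O(|t|)$.

The score of record $k$ is $s_k=h_{g_k}(v_k)/(1+th_{g_k}(v_k))$, and the score of $T$ is $\sum_k\mathbb E[s_k\mid T]$. The records are independent given $T$, so the cross terms in its square have mean $\mathbb E[s_js_k]=0$. The Fisher information of $T$ is therefore

$$\mathcal I(t)=\sum_k\mathbb E\big(\mathbb E[s_k\mid T]\big)^2.$$

Fix $k$. Letting $\lambda\downarrow1$ in (1) and applying Pinsker's inequality gives $\mathrm{TV}(\Pi_g,\Pi)=O(\sqrt\rho)$. Hence $\mathbb E|w_g-p_g|=O(\sqrt\rho)$.

Draw $T\sim\Pi$. Then, for each $g$, draw $Y_g$ from the law of $v_k$ given $T$ and $g_k=g$. With this construction,

$$\mathbb E[s_k\mid T]=\mathbb E\Big[\sum_gp_gh_g(Y_g)\,\Big|\,T\Big]+O\Big(|t|+\sum_g|w_g-p_g|\Big).$$

Had $T$ been drawn from $\Pi_g$, the law of $Y_g$ would be $P_g^t$. So its actual law is within $O(\sqrt\rho+|t|)$ of $P_g$ in total variation. By changing the $Y_g$ on an event of probability $O(\sqrt\rho+|t|)$, we obtain an exact coupling of the $P_g$. Jensen's inequality and (12) now give

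$$\mathcal I(t)\le K\big(2D-V^*+O(\sqrt\rho+|t|)\big).$$

*Step 3: conclusion.* Let $t_0=t_K/(1+\max_g\|h_g\|_\infty)$. Give $t$ the density $t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$, whose Fisher information is $\pi^2/t_0^2=o(K)$.

The van Trees inequality bounds the Bayes MSE of any estimator from below by $(\mathbb E\,d\Phi/dt)^2/(\mathbb E\,\mathcal I(t)+\pi^2/t_0^2)$. Using $x^2/y\ge2x-y$ for $y>0$, we conclude that

$$\sup_{|t|\le t_0}K\cdot\mathrm{MSE}_{P^t}\ \ge\ 2D-(2D-V^*)-o(1)=V^*-o(1).\qquad∎$$

### A.6 Proofs of Theorem 4 and Proposition 5

**Upper bound.** Run $\mathcal M_{\mathrm F}$ with $S=\{a,b\}$ and $\eta=\frac12$. Put $\lfloor K/(2R)\rfloor\ge K/(4R)$ clients in each of the first $R-1$ batches, and the remaining clients, at least $K/2$, in the last. Since $\kappa\le2/p^2$, (3) with $r=R$ gives

$$J\ge\min\big\{(1+Kp^2\rho/(24R))^R,\ Kp^2/48\big\}.$$

Together with $J\ge1$ and Theorem 1, this proves the upper bound.

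**Lower bound.** Say $p=p_a$, so that $p\le\frac12$. Let the values lie in $\{-1,1\}$. Give group $a$ a mean $\theta$ with density $2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$, and give all other groups mean $-\frac12$. Then $\Delta m=\theta+\frac12$.

Given its history $H$, client $k$ sends a message with law $pq_a+(1-p)q_\circ$. Here $q_\circ$ is the mixture over the other groups, and $q_a=A+\theta B$ with $|B|\le A$. None of $A$, $B$ and $q_\circ$ depends on $\theta$. Let $i_k=\sum_zB^2/q_\circ$. The Fisher information of the message is at most $2p^2i_k$.

By (4) with $\lambda=2$ and the convexity of $1/x$, we have $\mathbb E\sum_zq_a^2/q_\circ\le e^{2\rho}$. We use this in two ways. First, $|B|\le2q_a$. Second, averaging over $\theta$ given $H$ gives $\mathbb E[\sum_zq_a^2/q_\circ\mid H]\ge1+i_k\mathrm{Var}(\theta\mid H)$. Hence

$$\mathbb E\,i_k\le4e^{2\rho},\qquad\mathbb E[i_k\mathrm{Var}(\theta\mid H)]\le e^{2\rho}-1\le7\rho.\tag{13}$$

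Let $\mathcal J_r=\int f'^2/f$, where $f$ is the posterior density of $\theta$ after round $r$. Then $\mathcal J_0=4\pi^2$. Since $f$ vanishes at the endpoints, integration by parts and Cauchy–Schwarz show that its variance is at least $1/\mathcal J_r$. The Bayes MSE is thus at least $\mathbb E[1/\mathcal J_R]$.

In round $r$, the scores of the new messages are added to $f'/f$. Given $\theta$ and $H$, these scores are independent and centered. Therefore

$$\mathbb E[\mathcal J_r\mid H]\le\mathcal J_{r-1}+2p^2\sum_{k\in\text{batch }r}i_k.\tag{14}$$

The first bound in (13) now gives $\mathbb E\mathcal J_R\le4\pi^2+8e^2Kp^2$.

Next, divide (14) by $\mathcal J_{r-1}$ and use $1/\mathcal J_{r-1}\le\mathrm{Var}(\theta\mid H)$. The second bound in (13) gives $\mathbb E[\mathcal J_r/\mathcal J_{r-1}]\le1+14p^2\rho N_r$. By concavity of the logarithm,

$$\mathbb E\ln\mathcal J_R\le\ln(4\pi^2)+R\ln(1+14Kp^2\rho/R).$$

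By Jensen's inequality, $\mathbb E[1/\mathcal J_R]$ is at least both $1/\mathbb E\mathcal J_R$ and $\exp(-\mathbb E\ln\mathcal J_R)$. This proves Theorem 4.

**Pure guarantee.** Under the hypothesis of Proposition 5, $e^{-\epsilon}q_\circ\le q_a\le e^\epsilon q_\circ$ for every possible history. The set of possible histories does not depend on $\theta$. Comparing $\theta=\frac12$ with $\theta=-\frac12$ gives $|B|\le2q_\circ\sinh\epsilon$, so $i_k\le4\sinh^2\epsilon$. Then (14) gives $\mathbb E\mathcal J_R\le4\pi^2+8Kp^2\sinh^2\epsilon$, which proves Proposition 5. ∎
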